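\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\textit{Proof.} }{\hfill\rule{1.5ex}{1.5ex}\par}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Combination Matrices That Keep a Distributed\\ Graph Convolutional Network Trained}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks which communication networks allow a distributed graph convolutional network (GCN) to stay at a solution once it has found one. We study the scheme of Scardapane, Spinelli and Di Lorenzo, in which $m$ agents hold copies of the weights and mix them through a symmetric matrix $C$ after every $R$ gradient steps. For ReLU networks, the answer is a threshold on the second eigenvalue of $C$, located at $-(R-1)/(R+1)$. Below it, every regular minimizer of a GCN of any depth is retained forever, with an error of the order of the step-size. Above it, there are problems whose minimizer is reached and then lost, by a margin that does not shrink with the step-size. We deduce that the sparsest safe matrices have $\Theta(m\min\{m,R^2\})$ links, and that sparse safe matrices need negative self-weights. Finally, we determine when decaying step-sizes rescue an unsafe matrix. With two layers, the schedule $\beta/\sqrt t$ has an explicit critical value of $\beta$. With three layers, it can fail for every $\beta>0$.
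\end{abstract}

\begin{IEEEkeywords}
Graph convolutional networks, distributed optimization, consensus, topology design, rescaling symmetry.
\end{IEEEkeywords}

\section{Introduction}

Relational data are often gathered by separate agents, such as the base stations of a sensor network, that cannot pool them. Scardapane, Spinelli and Di Lorenzo \cite{ssd} showed how such agents can train a graph convolutional network (GCN) together. Each agent applies its own copy of the weights to its own nodes, messages cross the edges of the data graph, and a combination matrix $C$ pulls the copies together.

Two design choices are left to the user in \cite{ssd}. The first is $C$, which is selected for sparsity under a spectral gap constraint and may have negative entries. The second, explored experimentally, is the number $R$ of gradient steps between consensus steps. For $R=1$, the convergence theorem of \cite{ssd} accepts every matrix with a spectral gap, but it assumes a coercive loss. The loss of a ReLU GCN is never coercive, because each hidden unit can be rescaled without changing the output.

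It is therefore natural to ask: \emph{for which pairs $(C,R)$ does a distributed GCN remain trained, and how many links do they require?} We find that the gap constraint selects the wrong matrices. For $R\ge2$, even exact averaging over all agents is insufficient. The consensus step has to overshoot the average, by an amount that we compute exactly.

\subsection*{Related works}

\subsubsection*{Distributed optimization}
Decentralized gradient descent with step-size $\eta$ reaches an $O(\eta)$ neighborhood of the solution of a strongly convex problem \cite{yuan}, and its bias is expanded in \cite{versini}. Non-convex guarantees, including those with local steps, rely on global smoothness together with growth or heterogeneity bounds \cite{zeng,danesh,koloskova}. Unbounded rescalings violate these hypotheses. Zhu \emph{et al.} \cite{zhu} use the rescaling identity to prove exact consensus in matrix factorization when only one factor is shared. Here all layers are shared. Later consensus-based schemes for graph neural networks include \cite{olsh,zhang}.

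\subsubsection*{Symmetry and slow drift}
Gradient flow conserves the difference between the squared incoming and outgoing weights of a homogeneous unit \cite{du}. Gradient noise moves this quantity to an equilibrium \cite{ziyin}, an instance of the drift along minimizers on the time scale $\eta^{-2}$ studied in \cite{li,gu}. We borrow from these works the idea of using the conserved quantities as slow coordinates. Our drift is deterministic, and we must follow it to scales that diverge as $\eta\to0$.

\subsubsection*{Federated learning and weight design}
The closest result is the approximate backward error analysis of Lim, Kim and Moon \cite{lim}, who found that federated averaging rewards the dispersion of the local gradients. At a minimizer, their correction corresponds to the exact-averaging case of our potential \eqref{eq:U}. Overshooting the average was proposed for federated learning in \cite{sun}, and negative weights were used for fast averaging in \cite{xiao}. We know of no earlier stability threshold or link count of the kind proved here.

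\subsection*{Contributions of the paper}
We locate the threshold on the second eigenvalue of $C$ that separates retention of all regular minimizers from loss of some (Theorem~\ref{th:main}). Beyond the threshold, we find the time of the loss and the critical decay of the step-size (Theorem~\ref{th:step}). We then determine the number of links of the sparsest safe matrix up to absolute constants (Theorem~\ref{th:links}). One consequence is that, for $R\le\sqrt m$, a safe scheme exchanges at best $\Theta(mR)$ weight vectors per gradient step. In this range, less frequent consensus costs more communication.

\subsubsection*{Organization of the paper}
Sec.~\ref{sec:gcn} recalls the model. Sec.~\ref{sec:train} states the results on training, and Sec.~\ref{sec:design} those on the topology. Sec.~\ref{sec:ex} gives explicit problems, and Sec.~\ref{sec:end} concludes. The dynamics are analyzed in the appendices.

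\subsubsection*{A note on indexing}
We index agents by $k,z$, scalar weights by $j$, hidden units by $h$, rounds by $t$, and gradient steps within a round by $i$. The positive constants $B,c$ may change from line to line. They may depend on the problem, on $C$ and on $R$, but never on $t$ or on the initial step-size.

\section{Distributed graph convolutional networks}
\label{sec:gcn}

Let $D$ be the shift matrix of the data graph and $X$ the feature matrix. The nodes are divided among $m\ge2$ agents, and the diagonal $0/1$ matrix $I_k$ selects those of agent $k$. The distributed GCN of \cite{ssd} with $P\ge2$ layers is
\begin{equation}
Z^0=X,\qquad Z^l=\phi\Big(\sum_{k=1}^m D I_k Z^{l-1}W_k^l\Big),
\end{equation}
where $\phi$ is the ReLU or a leaky ReLU, omitted for $l=P$. Write $f(w)=Z^P$, where $w$ collects all the weights. The loss is $L(w)=\ell(f(w))$, with $\ell$ three times continuously differentiable. This covers the squared loss and the softmax cross-entropy on the labeled nodes.

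Let $w_j\in\Real^m$ list the copies of the $j$-th scalar weight. An $m\times m$ matrix acts on $w$ by acting on each $w_j$. Put $\Pi=\one\one^T/m$ and $w_\perp=w-\Pi w$. On the consensus subspace $\mathcal S=\{w:w_\perp=0\}$, the model is an ordinary GCN.

Suppose there are $H$ hidden units in all. Let $b_j\in\Real^H$ have a $+1$ at the hidden unit that weight $j$ enters, a $-1$ at the hidden unit that it leaves, and zeros elsewhere. For $\sigma\in\Real^H$, define
\begin{equation}
s_j=\exp(b_j^T\sigma),\qquad (T_\sigma w)_j=\sqrt{s_j}\,w_j .
\end{equation}
The map $T_\sigma$ commutes with all $m\times m$ matrices, and $f(T_\sigma w)=f(w)$. Hence, wherever $L$ is differentiable,
\begin{equation}\label{eq:sym}
\nabla L(T_\sigma w)=T_\sigma^{-1}\nabla L(w),\quad
\sum_j b_j\,w_j^T\nabla_jL(w)=0 .
\end{equation}

\section{Long-run behavior of distributed training}
\label{sec:train}

\subsection{Problem setup}

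A \emph{round} consists of $R\ge1$ gradient steps and one consensus step. Starting from $w^{t,0}=w^t$,
\begin{equation}\label{eq:alg}
\begin{aligned}
w^{t,i+1}&=w^{t,i}-\eta_t\nabla L(w^{t,i}),\quad 0\le i<R,\\
w^{t+1}&=Cw^{t,R}.
\end{aligned}
\end{equation}
The case $R=1$ is Algorithm~1 of \cite{ssd}, and $R>1$ is the variant in its ablation study.

\smallskip\noindent\textit{Assumption A [On the combination matrix]:} $C$ is symmetric, $C\one=\one$, and $C_\perp=C-\Pi$ has spectral radius at most $1-\gamma$, where $0<\gamma<1$.

\smallskip
We write $\lambda_2$ for the largest eigenvalue of $C$ on $\one^\perp$. A \emph{link} is a pair of distinct agents with $C_{kz}\ne0$.

\smallskip\noindent\textit{Assumption B [On the minimizer]:} The point $w^*\in\mathcal S$, with $g^*=\nabla L(w^*)$ and $Q=\nabla^2L(w^*)$, satisfies the following.
\begin{description}
\item[(B1)] $L$ is three times continuously differentiable near $w^*$, and $\Pi g^*=0$.
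\item[(B2)] The form $u^TQu$ is positive semidefinite on $\mathcal S$, with null space $\mathcal K=\{((b_j^Ta)w_j^*)_j:a\in\Real^H\}$.
\item[(B3)] Every hidden unit lies on an input--output path whose weights all have $w_j^*\ne0$ and $g_j^*\ne0$.
\end{description}
We call such a point a \emph{regular minimizer}. The smoothness in (B1) holds if no pre-activation vanishes. Condition (B2) is the usual second-order condition, up to rescaling. Condition (B3) asks that the local gradients, which sum to zero, not vanish individually. It excludes exact interpolation.

\smallskip\noindent\textit{Assumption C [On the step-size]:} One of the following holds.
\begin{description}
\item[(C1)] $\eta_t=\eta$ is constant.
\item[(C2)] $\eta_t=\beta(t+t_0)^{-\nu}$, with fixed $\beta>0$ and $0<\nu\le1/2$.
\end{description}
Under (C2), $\eta_0$ is made small by increasing $t_0\ge1$, and constants may depend on $\beta,\nu$. In both cases $0\le\eta_t-\eta_{t+1}\le B\eta_t^3$, and $\tau_t=\sum_{t'<t}\eta_{t'}^2$ tends to infinity.

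We compare the agents' predictions with the centralized ones through
\begin{equation}
\delta_t=\max_{0\le i<R}\|f(w^{t,i})-f(w^*)\| .
\end{equation}
Consider all runs with $\|w^0-w^*\|\le\epsilon$ and $\eta_0\le\bar\eta$. For small $\epsilon$ and $\bar\eta$, they all reach $\delta_{t_*}\le B\eta_0$ at the round $t_*=\lceil\eta_0^{-3/2}\rceil$, by Lemma~\ref{lem} below. The question is what happens afterwards. We say that $w^*$ is
\begin{itemize}
\item \emph{retained} if, for some $\epsilon,\bar\eta,B>0$, all these runs have $\delta_t\le B\eta_t$ for every $t\ge t_*$;
\item \emph{lost} if, for some $\epsilon,\bar\eta,c>0$, each of these runs has $\delta_t\ge c$ at some round $t>t_*$.
\end{itemize}

\subsection{The stability threshold}

Define $\lambda_*=-(R-1)/(R+1)$ and
\begin{equation}
K=R^2C_\perp(I-C_\perp)^{-1}+\binom R2(I-\Pi).
\end{equation}
On an eigenvector of $C$ in $\one^\perp$ with eigenvalue $\lambda$, the matrix $K$ acts as the scalar
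\begin{equation}\label{eq:Klambda}
K(\lambda)=\frac{R(R+1)}2\cdot\frac{\lambda-\lambda_*}{1-\lambda}.
\end{equation}
The dynamics are governed by the potential
\begin{equation}\label{eq:U}
U(\sigma)=\sum_j\frac{\alpha_j}{s_j},\qquad \alpha_j=(g_j^*)^TKg_j^* .
\end{equation}
Informally, disagreement among the copies changes the total loss of a round near $T_\sigma w^*$ by $-\eta U(\sigma)$. Where $K$ is positive, this is a reward, and rescaling amplifies it without bound. Where $K$ is negative, it is a penalty, which supplies the missing coercivity.

\begin{theorem}\label{th:main}
Let Assumption A hold.
\begin{description}
\item[(a)] \texttt{[Retention]}: If $\lambda_2<\lambda_*$, every regular minimizer of every GCN, of any depth, is retained under (C1) and (C2). Moreover, $U$ has a unique maximizer $\sigma^*$, and
\[
\limsup_{t\to\infty}\|w^t-T_{\sigma^*}w^*\|\le B\lim_{t\to\infty}\eta_t .
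\]
\item[(b)] \texttt{[Loss]}: If $\lambda_2>\lambda_*$, there is a two-layer problem, whose data graph is the graph of links of $C$, with a regular global minimizer that is lost under (C1). At the round of the loss,
\[
\|w^t_\perp\|\le B\sqrt\eta,\qquad L(\Pi w^t)\ge L(w^*)+c .
\]
\end{description}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

In part (b) the copies nearly coincide, so the distance between them gives little warning. Averaging them exactly does not repair the model either.

\subsection{Decaying step-sizes}

When the network cannot be redesigned, one may reduce the step-size instead. Let $P=2$. Write $\alpha_h^{\rm in},\alpha_h^{\rm out}$ for the sums of $\alpha_j$ over the weights entering and leaving unit $h$, and $N_h^{\rm in},N_h^{\rm out}$ for the corresponding sums of $\|w_j^*\|^2$. Call $h$ \emph{confined} if $\alpha_h^{\rm in}$ and $\alpha_h^{\rm out}$ are both negative. Call it \emph{escaping} if they differ and the larger is positive, and in that case put
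\begin{equation}
\kappa_h=\begin{cases}
2\alpha_h^{\rm out}/N_h^{\rm in},&\alpha_h^{\rm out}>\alpha_h^{\rm in},\\
2\alpha_h^{\rm in}/N_h^{\rm out},&\alpha_h^{\rm in}>\alpha_h^{\rm out}.
\end{cases}
\end{equation}
If $K$ is positive definite on $\one^\perp$, each unit is escaping at all but one of its rescalings.

\begin{theorem}\label{th:step}
Let Assumption A hold. In (a) and (b), let $w^*$ be a regular minimizer of a two-layer GCN whose units are all confined or escaping. Suppose some unit is escaping, and let $\kappa$ be the largest $\kappa_h$.
\begin{description}
\item[(a)] \texttt{[Lifetime]}: Under (C1), $w^*$ is lost at a round
\[
t=\frac{\log(1/\eta)+O(1)}{\kappa\eta^2}.
\]
\item[(b)] \texttt{[Critical decay]}: Under (C2), $w^*$ is lost if $\nu<1/2$, or if $\nu=1/2$ and $2\kappa\beta^2>1$. If $\nu=1/2$ and $2\kappa\beta^2<1$, then for small $\epsilon,\bar\eta$ every run has
\[
\delta_t=\Theta\big(t^{\kappa\beta^2-1/2}\big)\quad\text{as }t\to\infty,
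\]
with constants that may depend on $t_0$.
\item[(c)] \texttt{[Three layers]}: If $\lambda_2>\lambda_*$, there is a three-layer problem with a regular global minimizer that is lost under every schedule in Assumption C.
\end{description}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Thus, above the threshold, a power-law schedule that works at all depths must be square-summable, even though the gradients contain no noise.

\section{Matching the communication graph to the consensus period}
\label{sec:design}

A matrix satisfying Assumption A is \emph{$R$-safe} if \eqref{eq:alg} retains every regular minimizer of every GCN under (C1). By Theorem~\ref{th:main}, the condition $\lambda_2<\lambda_*$ is sufficient and $\lambda_2\le\lambda_*$ is necessary. Let $n_k$ be one plus the number of links at agent $k$.

\begin{theorem}\label{th:links}
The least number of links of an $R$-safe matrix is $\Theta(m\min\{m,R^2\})$, with absolute constants. More precisely:
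\begin{description}
\item[(a)] Every $R$-safe matrix has $n_k\ge\frac14\min\{2m,(R+1)^2\}$ for all $k$.
\item[(b)] Some $R$-safe matrix has at most $(4R+2)^2(m-1)$ links.
\item[(c)] If all $C_{kk}\ge0$, then $1$-safety forces $n_k\ge m/2$ for all $k$, and $R$-safety is impossible for $R\ge2$ and $m\ge5$.
\end{description}
\end{theorem}
\begin{proof}
(a) The matrix $Y=C+I-2\Pi$ has $Y\one=0$ and $\|Y\|\le1+\lambda_*=2/(R+1)$. In row $k$, the $m-n_k$ entries of the other agents not linked to $k$ equal $-2/m$. The remaining entries therefore sum to $2(1-n_k/m)$. By Cauchy--Schwarz,
\[
1-n_k/m\le\sqrt{n_k}/(R+1),
\]
which gives (a). Since $n_k\ge2$ by Assumption A, there are at least $\frac14\sum_kn_k$ links.

(b) We use the theorem of Batson, Spielman and Srivastava \cite{bss}. For $d>1$, every weighted graph on $m$ vertices with Laplacian $\mathcal L$ has a reweighted subgraph with at most $\lceil d(m-1)\rceil$ edges whose Laplacian satisfies
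\[
\mathcal L\preceq\mathcal L'\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2\mathcal L .
\]
Apply it to the complete graph with $\sqrt d=4R+2$. Since $(R+1)(4R+1)^2=R(4R+3)^2+1$, the condition number of $\mathcal L'$ on $\one^\perp$ is less than $1+1/R$. Scale $\mathcal L'$ so that its eigenvalues there lie in $(2R/(R+1),2)$. Those of $C=I-\mathcal L'$ then lie in $(-1,\lambda_*)$. This matrix also has at most $\binom m2$ links, which completes the count.

(c) For $R=1$, the matrix $\Pi-C$ is positive semidefinite with diagonal entries at most $1/m$. All its entries thus have modulus at most $1/m$, so $C_{kz}\le2/m$. Each row sums to one, whence $n_k\ge m/2$. For $R\ge2$ and $m\ge5$, safety would give $0\le\operatorname{tr}C\le1-(m-1)/3<0$.
\end{proof}

Pairs of agents that must exchange forward and backward messages can be added to the communication graph in (b) with zero combination weight.

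\subsection*{A modified design criterion}
The criterion of \cite[Sec.~IV]{ssd} minimizes the $\ell_1$ norm of the off-diagonal entries not imposed by the data graph, subject to Assumption A. Whenever its optimal value is positive, every solution is unsafe for every $R$. Indeed, a solution must have $\lambda_2=1-\gamma>0$, since otherwise $(1-a)C+aI$ would be feasible and cheaper for small $a>0$.

The remedy is to require the spectrum of $C$ on $\one^\perp$ to lie in $[-1+\gamma,\lambda_*-\gamma]$, with $0<\gamma\le1/(R+1)$. The problem remains convex and feasible, and all its solutions are $R$-safe. In the ADMM solver of \cite{ssd}, only the projection changes: the $m-1$ eigenvalues on $\one^\perp$ are clipped to the new interval.

\section{An explicit family of problems}
\label{sec:ex}

Suppose that $\lambda_2>\lambda_*$, and let $\chi\perp\one$ be a corresponding unit eigenvector of $C$. Give each agent one node with a positive scalar feature, so that $X\in\Real^m$. Let $D=I+A/m$, where $A$ is the adjacency matrix of the links. Then $D$ is symmetric, entrywise nonnegative and positive definite. Use one unit per layer. For positive weights,
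\[
f(w)=D\diag(w_P)\cdots D\diag(w_1)X .
\]
Put $\psi=D^{P-1}X$, and define $\varrho$ by $\psi\odot D\varrho=\chi$, where $\odot$ is the entrywise product. Take the labels $D^PX-\varrho$ and half the squared error as the loss.

We have $\varrho^TD^PX=\one^T\chi=0$. On $\mathcal S$ the output is always a multiple of $D^PX$, and at $w_j=\omega_j\one$ with $\omega_j>0$,
\[
L(w)=\tfrac12(\omega_1\cdots\omega_P-1)^2\|D^PX\|^2+\tfrac12\|\varrho\|^2 .
\]
Choose $\omega_j=\omega$ for $j<P$ and $\omega_P=\omega^{1-P}$. This point $w^*$ is a global minimizer on $\mathcal S$ and satisfies (B1) and (B2). It satisfies (B3) because
\[
g_j^*=\omega_j^{-1}(D^{j-1}X)\odot(D^{P-j+1}\varrho)\ne0 .
\]
In particular $g_P^*=\omega^{P-1}\chi$. Hence, as $\omega\to\infty$,
\begin{equation}\label{eq:exalpha}
\alpha_P=\omega^{2P-2}K(\lambda_2)>0,\quad
\alpha_j=O(\omega^{-2})\ \ (j<P).
\end{equation}
We fix a large $\omega$. For $P=2$ the hidden unit is then escaping, with $\kappa=2K(\lambda_2)/m$. The block of $Q$ for the second layer is $Q_{22}=\omega^2\diag(\psi)D^2\diag(\psi)$. We choose $X$ so that
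\begin{equation}\label{eq:generic}
\one^TQ_{22}\chi=\omega^2\sum_k\chi_k\psi_k(D^2\psi)_k\ne0 .
\end{equation}
This holds for almost every positive $X$. Indeed, the sum is a polynomial in $\psi=DX$ that is nonzero at the $k$-th coordinate vector whenever $\chi_k\ne0$.

\section{Conclusions and future work}
\label{sec:end}

Whether a distributed ReLU GCN always stays trained is decided by the position of $\lambda_2$ relative to $-(R-1)/(R+1)$. This fixes the number of links that safety requires, and it leads to a simple change in the design criterion of \cite{ssd}.

Our results are local, and they concern small step-sizes, exact gradients and an unregularized loss. They leave open the case $\lambda_2=\lambda_*$ and the behavior after a minimizer is lost. They do not apply to gradient tracking \cite{next}, which removes the steady disagreement behind the drift. It would be useful to learn how dropout and weight decay move the threshold, and to measure the effect on benchmarks, which we have not done.

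\appendices

\section{A lemma on the motion of the scales}

In the appendices, $B$, $c$ and $O(\cdot)$ are also uniform in $\epsilon$. We take $\epsilon$ small, and then $\eta_0$ small in terms of $\epsilon$. Define
\[
N(\sigma)=\sum_js_j\|w_j^*\|^2,\quad M=\nabla^2N,\quad F=2M^{-1}\nabla U .
\]
Let $a\in\Real^H$ have $a_h\ne0$. Along the path through $h$ given by (B3), the numbers $b_j^Ta$ sum to zero and have $a_h$ as a partial sum. So one of them is positive and one is negative. It follows that $M\succ0$ and that $N$ grows exponentially in all directions. Hence $\nabla N$ is a diffeomorphism of $\Real^H$, and we may define the \emph{scales} $\sigma^t$ by
\begin{equation}\label{eq:gauge}
\nabla N(\sigma^t)=q(w^t),\qquad q(w)=\sum_jb_j\|\Pi w_j\|^2 .
\end{equation}
The extreme values of $s_j$ satisfy $s_{\min}\le1\le s_{\max}$. Evaluating them at $\sigma^t$, put
\[
e_t=\eta_t/s_{\min},\qquad \mu_t=\eta_t/s_{\max},\qquad \vartheta_t=e_t\mu_t .
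\]
Thus $e_t$ and $\mu_t$ are the largest and smallest effective step-sizes. Let $t_\epsilon\le\infty$ be the first round with $e_t\ge\epsilon$, and let $t_1=\lceil2\gamma^{-1}\log(1/\eta_0)\rceil$.

Call a neighborhood $\Omega$ of $0\in\Real^H$ \emph{tame} if, on $\Omega$, we have $s_{\min}s_{\max}\le B$ and, for all $j$,
\begin{equation}\label{eq:tame}
\|M^{-1}b_j\|\le B\min\Big\{\frac1{s_j},\ \frac{s_j}{s_{\min}s_{\max}}\Big\}.
\end{equation}
Bounded neighborhoods are tame. For $P=2$, all of $\Real^H$ is tame: there $s_{\min}s_{\max}=1$, and $M$ is diagonal with entries of order $\exp|\sigma_h|$.

\begin{lemma}\label{lem}
Let Assumptions A--C hold, let $\Omega$ be tame, and let $\|w^0-w^*\|\le\epsilon$. Then $t_\epsilon>t_*$, and $\sigma^t=O(\epsilon)$ for $t\le t_*$. For $t_1\le t\le t_\epsilon$, as long as $\sigma^t$ has not left $\Omega$, the following hold.
\begin{description}
\item[(a)] We have $\|\sigma^{t+1}-\sigma^t\|\le B\vartheta_t$ and
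\begin{equation}\label{eq:drift}
\sigma^{t+1}=\sigma^t+\eta_t^2F(\sigma^t)+O(\vartheta_t\hat e_t),
\end{equation}
where $e_t\le\hat e_t\le2\epsilon$, and $\hat e_t=e_t$ for $t\ge t_*$.
\item[(b)] For $t\ge t_*$, we have $\|T_{\sigma^t}^{-1}w^t-w^*\|\le Be_t$, $\|w_\perp^t\|\le B\sqrt{\eta_te_t}$, and
\begin{equation}\label{eq:delta}
c\,\eta_t|U(\sigma^t)|-Be_t^2\le\delta_t\le Be_t .
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
\textbf{Step 1: coordinates.} Fix a round and drop its index. Put $T=T_{\sigma^t}$ and $E=\eta T^{-2}$, so that $\mu I\preceq E\preceq eI$. Define
\begin{gather*}
y=T^{-1}\Pi w^t-w^*,\qquad p=Tw_\perp^t/\eta,\\
p^*=-RC_\perp(I-C_\perp)^{-1}g^*,\quad d=\|y\|+\|p-p^*\|+e .
\end{gather*}
Call the round \emph{good} if $\sigma^t\in\Omega$ and $d\le r$, where $r$ is a small constant independent of $\epsilon$. Steps 1--4 concern a good round, and their constants do not depend on $r$. A superscript $+$ denotes a quantity of the next round.

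Let $x^i=T^{-1}w^{t,i}$ and $g^i=\nabla L(x^i)$. By \eqref{eq:sym},
\[
x^0=w^*+y+Ep,\qquad x^{i+1}=x^i-Eg^i .
\]
So $x^i-w^*$ and $g^i-g^*$ are $O(d)$. The sum $\Gamma(x^0,E)=\sum_{i<R}g^i$ is twice continuously differentiable near $(w^*,0)$, and $\Gamma(x,0)=R\nabla L(x)$. The increment of the round is
\[
v=T^{-1}(w^{t+1}-w^t)=(C-I)Ep-CE\Gamma=O(e).
\]
In particular, the next round also stays within $O(r)$ of $w^*$ in these coordinates. The vectors $p^i=Tw_\perp^{t,i}/\eta$ obey $p^{i+1}=p^i-g_\perp^i$. Hence $p^i=p^*-ig^*+O(d)$ and
\begin{equation}\label{eq:sump}
\sum_{i<R}p^i=-Kg^*+O(d).
\end{equation}

\textbf{Step 2: scales.} A consensus step leaves $q$ unchanged. By the second identity in \eqref{eq:sym}, a step $w\mapsto w-\eta g$ with $g=\nabla L(w)$ changes $q$ by
\[
\sum_jb_j\big(2\eta\,w_{\perp,j}^Tg_j+\eta^2\|\Pi g_j\|^2\big).
\]
Over a round, using \eqref{eq:sump}, the change is
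\begin{align*}
\Delta q&=\eta^2\sum_j\frac{b_j}{s_j}\sum_{i<R}\big(2(p_j^i)^Tg_j^i+\|\Pi g_j^i\|^2\big)\\
&=\eta^2\sum_j\frac{b_j}{s_j}\big(-2\alpha_j+O(d)\big).
\end{align*}
By \eqref{eq:tame}, $M^{-1}\Delta q=\eta^2F+O(\vartheta d)=O(\vartheta)$. Also by \eqref{eq:tame}, the map $a\mapsto M(\sigma)^{-1}(\nabla N(\sigma+a)-\nabla N(\sigma))$ has derivative $I+O(\|a\|)$ for $\|a\|\le1$. Inverting it gives
\begin{equation}\label{eq:A}
\sigma^+-\sigma=\eta^2F(\sigma)+O(\vartheta d)=O(\vartheta).
\end{equation}
Tameness gives $\eta^2\le B\vartheta$, so $\eta$, $e$, $\mu$ and all $s_j$ change by factors $1+O(\vartheta)$. Thus $p^+=C_\perp(p-\Gamma)+O(\vartheta)$. Since $p^*=C_\perp(p^*-Rg^*)$, we obtain
\begin{equation}\label{eq:B}
\begin{aligned}
\|p^+-p^*\|&\le(1-\gamma)\|p-p^*\|+B(\|y\|+e),\\
\|y^+\|&\le\|y\|+Be .
\end{aligned}
\end{equation}

\textbf{Step 3: transversality.} The bilinear map
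\[
\Psi(x,u)=M^{-1}\sum_jb_js_j\,x_j^Tu_j
\]
is uniformly bounded by \eqref{eq:tame}. For $u=((b_j^Ta)w_j^*)_j\in\mathcal K$, we have $\Psi(w^*,u)=a$. Consequently, for all $u\in\mathcal S$,
\begin{equation}\label{eq:trans}
\|u\|\le B\dist(u,\mathcal K)+B\|\Psi(w^*,u)\| .
\end{equation}
Equation \eqref{eq:gauge} says that $\Psi(2w^*+y,y)=0$. For small $r$, \eqref{eq:trans} then gives $\dist(y,\mathcal K)\ge c\|y\|$. Put $\xi=\Pi\Gamma$, so that $\xi=R\Pi Qy+O(\|y\|^2+e)$. By (B2),
\begin{equation}\label{eq:y}
\|y\|\le B(\|\xi\|+e),\quad L(w^*+y)\ge L(w^*)+c\|y\|^2 .
\end{equation}
From now on let $u=\Pi v=-E\xi$. Then
\[
\Psi(2w^*+2y+u,u)=M^{-1}\Delta q=O(\vartheta).
\]
So $\|\Psi(w^*,u)\|\le B(\vartheta+r\|u\|)$, and \eqref{eq:trans} with (B2) yields
\begin{equation}\label{eq:coer}
u^TQu\ge c\|u\|^2-B\vartheta^2 .
\end{equation}

\textbf{Step 4: increments.} For a large constant $\Lambda$, let
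\[
V=\xi^TE\xi+\Lambda\|v_\perp\|^2 .
\]
The first term equals $\|\Pi(w^{t+1}-w^t)\|^2/\eta$, so it does not depend on $T$. Let primes denote the quantities of the next round, computed with the present $T$. Then $E'\preceq E$ and $\|E'-E\|\le Be\vartheta$. Expanding $\Gamma'=\Gamma(x^0+v,E')$, we find
\begin{align*}
\xi'-\xi&=R\Pi Qv+O(r\|v\|+e\vartheta),\\
v'_\perp&=C_\perp(v_\perp-E'\Gamma'+E\Gamma)\\
&=C_\perp v_\perp+O(e\|v\|+e\vartheta).
\end{align*}
Since $E\xi=-u$, the first line and \eqref{eq:coer} give, for small $r$,
\begin{align*}
&\xi'^TE'\xi'-\xi^TE\xi\le-2u^T(\xi'-\xi)+e\|\xi'-\xi\|^2\\
&\quad\le-2R\,u^TQu+B\|u\|\|v_\perp\|+Br(\|v\|^2+\vartheta^2)\\
&\quad\le-c\|u\|^2+B\|v_\perp\|^2+B\vartheta^2 .
\end{align*}
Passing to the new scales multiplies $v'_\perp$ by $I+O(\vartheta)$, so
\[
\|v_\perp^+\|^2\le(1-\gamma/2)\|v_\perp\|^2+Be^2(\|u\|^2+\vartheta^2).
\]
Choose $\Lambda$ large and then $r$ small. As $\|u\|^2\ge\mu\,\xi^TE\xi$, the last two estimates give $V^+\le(1-c\mu)V+B\vartheta^2$. Recall that $\vartheta=e\mu$ and $\mu^+/\mu=1+O(e\mu)$. The ratio $G=V/\mu$ therefore satisfies, for some $c_0>0$,
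\begin{equation}\label{eq:C}
G^+\le(1-c_0\mu)G+B\mu e^2,\qquad\|\xi\|^2\le G .
\end{equation}

\textbf{Step 5: induction.} Near $w^*$, each round increases $\|w^t-w^*\|$ by at most $B\eta_0$. The iterates thus stay within $2\epsilon$ of $w^*$ through round $t_1$. During this period,
\[
w_\perp^{t+1}-\eta_0p^*=C_\perp(w_\perp^t-\eta_0p^*)+O(\eta_0\epsilon).
\]
At round $t_1$ we therefore have $\sigma=O(\epsilon)$, $d=O(\epsilon)$ and $G\le B(\epsilon^2+\eta_0)\le B\epsilon^2$. This round is good. Set
\[
\hat e_{t_1}=\epsilon,\qquad
\hat e_{t+1}=\max\{e_{t+1},(1-c_0\mu_t/4)\hat e_t\}.
\]
Suppose that rounds $t_1,\dots,t$ are good, with $t\le t_\epsilon$. Then $\hat e\le2\epsilon$ in these rounds. Since $(\hat e^+)^2\ge(1-c_0\mu/2)\hat e^2$, inequality \eqref{eq:C} propagates the bound $G\le B_1\hat e^2$ for a fixed large $B_1$. By \eqref{eq:y}, $\|y\|\le B\hat e$. Since $\hat e^+\ge(1-\gamma/2)\hat e$, inequality \eqref{eq:B} likewise gives $\|p-p^*\|\le B\hat e$. Thus $d\le B\hat e$ in these rounds, and $d\le B\epsilon\le r$ in the next, by \eqref{eq:B}. That round is good if its scales lie in $\Omega$. This closes the induction, and \eqref{eq:A} becomes \eqref{eq:drift}.

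While $\|\sigma^t\|\le1$, the scales move by $O(\eta_0^2)$ per round. Up to $t_*$ they therefore remain $O(\epsilon)$, and $e_t,\mu_t$ are of order $\eta_0$. So $t_\epsilon>t_*$, and the product of the factors $1-c_0\mu_t/4$ up to $t_*$ is at most $\exp(-c/\sqrt{\eta_0})$. Hence $\hat e_t=e_t$ at some $t\le t_*$. The equality persists, because $e^+\ge(1-B\epsilon\mu)e$. This proves (a).

For $t\ge t_*$ we have $d\le Be$, so $x^i=w^*+O(e)$. Since $f(w^{t,i})=f(x^i)$ and $w_\perp^t=\eta T^{-1}p$, the upper bounds in (b) follow. Finally, $g^*\perp\mathcal S$ and $x^i_\perp=Ep^i$, so \eqref{eq:sump} gives
\[
\sum_{i<R}\big(L(x^i)-L(w^*)\big)=-\eta U(\sigma)+O(e^2).
\]
As $\ell$ is locally Lipschitz, this gives the lower bound in \eqref{eq:delta}.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:step}}

\textbf{Theorem~\ref{th:main}(a).} By \eqref{eq:Klambda}, $K$ is negative definite on $\one^\perp$. So all $\alpha_j\le0$, strictly on the paths of (B3). The argument given for $N$ shows that $-U$ is coercive with a positive definite Hessian. Let $\sigma^*$ be its minimizer, and put
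\[
J=U(\sigma^*)-U,\qquad\Omega=\{\sigma:J(\sigma)\le J(0)+2\}.
\]
This set is compact, hence tame. On it, $\|\nabla J\|^2\ge cJ$, $M^{-1}\succeq cI$, $e_t\le B\eta_t$ and $\vartheta_t\le B\eta_t^2$. Taylor's formula and \eqref{eq:drift} give
\begin{align*}
J(\sigma^{t+1})&\le J(\sigma^t)-c\eta_t^2\|\nabla J\|^2+B\eta_t^2\hat e_t\|\nabla J\|+B\eta_t^4\\
&\le(1-c\eta_t^2)J(\sigma^t)+B\eta_t^2\hat e_t^2 .
\end{align*}
Thus $J(\sigma^t)\le\max\{J(\sigma^{t_1}),B\epsilon^2\}\le J(0)+1$. The scales never leave $\Omega$, and $t_\epsilon=\infty$. Retention follows from \eqref{eq:delta}. Since $\tau_t\to\infty$, the same recursion gives $\limsup J(\sigma^t)\le B\lim\eta_t^2$. The last claim follows from $J\ge c\|\sigma-\sigma^*\|^2$ on $\Omega$ and Lemma~\ref{lem}(b).

\smallskip
\textbf{Theorem~\ref{th:step}(a),(b).} Take $\Omega=\Real^H$. Then $\vartheta_t=\eta_t^2$, $e_t=\eta_t\exp(\max_h|\sigma_h^t|)$, and
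\[
F_h=2\,\frac{\alpha_h^{\rm out}\exp(2\sigma_h)-\alpha_h^{\rm in}}{N_h^{\rm in}\exp(2\sigma_h)+N_h^{\rm out}} .
\]
For a confined unit, $F_h\le-c$ when $\sigma_h\ge B$ and $F_h\ge c$ when $\sigma_h\le-B$. By \eqref{eq:drift}, $\sigma_h^t$ stays bounded.

Consider an escaping unit with $\alpha_h^{\rm out}>\alpha_h^{\rm in}$; the other case is symmetric. The function $F_h$ is monotone, is positive at $0$, and equals $\kappa_h+O(\exp(-2\sigma_h))$. From $t_1$ on, each round therefore increases $\sigma_h$ by at least $c\eta_t^2$. In particular $\sum_t\eta_t^2\exp(-2\sigma_h^t)\le B$. Summing \eqref{eq:drift} and using $\tau_{t_*}\le1$, we get for $t\le t_\epsilon$
\begin{equation}\label{eq:growth}
\log\frac{e_t}{\eta_t}=\kappa\tau_t+O\Big(1+\sum_{t'<t}\eta_{t'}^2e_{t'}\Big).
\end{equation}
The right side is $(\kappa+O(\epsilon))\tau_t+O(1)$. Every unit contributes at least $c\exp|\sigma_h^t|-B$ to $U$. So \eqref{eq:delta} gives
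\begin{equation}\label{eq:two}
ce_t-B\eta_t\le\delta_t\le Be_t\qquad(t_*\le t\le t_\epsilon),
\end{equation}
and $w^*$ is lost whenever $t_\epsilon$ is finite for all runs.

Under (C1), \eqref{eq:growth} shows that $t_\epsilon<\infty$ and $\tau_{t_\epsilon}\le B\log(1/\eta)$. The steady growth of the escaping scales gives
\[
e_t\le2\epsilon\exp(-c(\tau_{t_\epsilon}-\tau_t))+B\eta .
\]
The sum in \eqref{eq:growth} is therefore bounded, and $\kappa\eta^2t_\epsilon=\log(\epsilon/\eta)+O(1)$. Fixing $\epsilon$ proves (a).

Under (C2) with $\nu<1/2$, $\tau_t$ grows as a power of $t$, so \eqref{eq:growth} forces $t_\epsilon<\infty$. For $\nu=1/2$, it gives
\[
\log\frac{e_t}{\eta_0}=\Big(\kappa\beta^2-\frac12+O(\epsilon)\Big)\log\Big(1+\frac t{t_0}\Big)+O(1).
\]
If $2\kappa\beta^2>1$, again $t_\epsilon<\infty$. If $2\kappa\beta^2<1$, then $e_t\le B\eta_0(1+t/t_0)^{-c}<\epsilon$. Hence $t_\epsilon=\infty$ and the sum in \eqref{eq:growth} converges. So $e_t=\Theta(t^{\kappa\beta^2-1/2})$ and $e_t/\eta_t\to\infty$, and \eqref{eq:two} proves (b).

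\smallskip
\textbf{Theorem~\ref{th:main}(b).} Take the problem of Sec.~\ref{sec:ex} with $P=2$. We have just shown that $w^*$ is lost at round $t_\epsilon$, and Lemma~\ref{lem}(b) bounds $w_\perp$ there. In that round, $E$ equals $\mu$ on the first layer and $e\in[\epsilon,2\epsilon]$ on the second. We use the notation of Appendix A. Since $\Pi g^i=O(e)$, we have $x^i=w^*+y+Ep^i+O(e^2)$. By \eqref{eq:sump},
\[
\xi=\Pi Q(Ry-EKg^*)+O(e^2).
\]
The second block of this identity reads
\[
\xi_2=R(\Pi Qy)_2-e\,\omega K(\lambda_2)\,\Pi Q_{22}\chi+O(\mu+e^2).
\]
Also $e\|\xi_2\|^2\le V=\mu G\le B\mu e^2$, so $\|\xi_2\|\le B\eta$. Now \eqref{eq:generic} gives $\|y\|\ge c\epsilon$. By \eqref{eq:y},
\[
L(\Pi w^{t_\epsilon})=L(w^*+y)\ge L(w^*)+c\epsilon^2 .
\]

\smallskip
\textbf{Theorem~\ref{th:step}(c).} Take the problem of Sec.~\ref{sec:ex} with $P=3$, so that $s_3=1/(s_1s_2)$. Let
\[
\Omega=\{\sigma:\ s_1,s_2\ge\tfrac12,\ \ \tfrac14\le s_1/s_2\le4\}.
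\]
On $\Omega$, $s_{\max}$ is of order $s_1$, $s_{\min}$ is of order $s_1^{-2}$, and $M\succeq cs_{\max}I$. So $\Omega$ is tame, and $\vartheta_t$ is of order $\eta_t^2s_1$.

The formula $F=2M^{-1}\nabla U$ is preserved by linear changes of variables, so we may use the coordinates $\log s_1,\log s_2$. By \eqref{eq:exalpha}, uniformly on $\Omega$ as $\omega\to\infty$,
\begin{align*}
M&=m\omega^2\big(\diag(s_1,s_2)+O(\omega^{-6})\big),\\
\nabla U&=\omega^4K(\lambda_2)\big(s_1s_2(1,1)^T+O(\omega^{-6})\big).
\end{align*}
Fix $\omega$ large and then $\epsilon$ small, and put $\kappa'=2\omega^2K(\lambda_2)/m$. By \eqref{eq:drift}, each round from $t_1$ to $t_\epsilon$ increases both $s_1$ and $s_2$ by between $\frac12$ and $\frac32$ times $\kappa'\eta_t^2s_1s_2$. They start near $1$, and their increments are within a factor $3$ of each other, so the scales stay in $\Omega$.

Each such round decreases the positive quantity $1/s_1$ by at least $c\eta_t^2$. Since $\tau_t\to\infty$, we must have $t_\epsilon<\infty$. Finally, $U=\alpha_3/s_3+O(1)$ on $\Omega$, so $\eta_tU\ge ce_t-B\eta_t$. By \eqref{eq:delta}, $\delta_{t_\epsilon}\ge c\epsilon$, and $w^*$ is lost. \hfill\rule{1.5ex}{1.5ex}

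\end{document}
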